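# An Elementary Proof of the Nonsmooth Control Lyapunov Barrier Function Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Lan, van Henten, Groot Koerkamp and Sun that certifies stability and safety by the maximum of two quadratic functions. Under their parameter and decrease conditions, a solution starting outside the buffer around an unsafe ball avoids the ball and obeys a $\mathcal{KL}$ bound for as long as it exists in the state space. The proof uses no generalized derivative and no earlier Lyapunov theorem. It extends to several balls if the buffers are disjoint and an extra condition holds on the sides facing the origin. We also show that the decrease condition forces the state space to omit a point behind the ball, and that the two accompanying controller theorems are false as stated. The single-ball controller does keep the state safe.

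## I. Introduction

Safe stabilization asks for convergence to the origin along trajectories that avoid a given unsafe set. Control Lyapunov functions certify convergence and yield explicit feedback laws [2]. Control barrier functions do the same for avoidance [3].

A smooth combination of the two was proposed in [4], but bounded unsafe sets obstruct such certificates [5], [6]. Nonsmooth alternatives include complete control Lyapunov functions [7] and solutions of Zubov-type equations [8].

Lan et al. [1] use an explicit nonsmooth control Lyapunov barrier function (NCLBF), $V=\max(L,B)$, with $L$ and $B$ quadratic. We take their main theorem to be the certificate [1, Theorem III.1], on which their other three theorems are built. Its proof decomposes $V$, computes generalized derivatives in three regions, verifies the NCLBF axioms, and applies [1, Lemma II.1]. That lemma carries the whole passage from pointwise inequalities to trajectories. Its proof is omitted and referred to an adaptation of [7, Theorem 2]. We know of no other proof of the certificate.

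This paper makes two contributions.

- We prove [1, Theorem III.1] under its own hypotheses, in three elementary steps that replace both the derivative calculus and the lemma (Theorem 3.1). The same steps handle several unsafe balls under two explicit provisos (Theorem 4.1).
- We delimit what the certificate implies. Its hypothesis cannot hold if the state space contains the whole sphere $\{B=L\}$ (Proposition 3.1). The controller theorems [1, Theorems III.2 and IV.2] are false, so we do not prove them. For one ball we prove safety of the controller instead. With a closed state space and a stricter assumption, we also prove a $\mathcal{KL}$ bound along its Carathéodory solutions while they exist (Theorem 3.2).

The ingredients are classical. Along a solution, a maximum of smooth functions has almost everywhere the derivative of each active function. This idea comes from the nonsmooth Lyapunov theory of [9], [10], and the one-sided argument used here appears for convex functions in [11]. The $\mathcal{KL}$ function is built by the usual separation of variables, as in [12]. Proposition 3.1 is an explicit instance of the obstruction discussed in [5], [6]. Our proofs invoke none of these results.

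Section II fixes the setting, Section III treats one unsafe set, Section IV treats several, Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\overline{\mathcal O}$ is the closure of $\mathcal O$. The class $\mathcal P$ consists of the continuous functions on $[0,\infty)$ that vanish at $0$ and are positive elsewhere. A continuous $\beta$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ increases strictly from $0$ to $\infty$ and, for $s>0$, $\beta(s,\cdot)$ decreases strictly to $0$. Statement numbers with Roman numerals refer to [1].

## II. Problem description and preliminaries

Let $\mathcal X\subset\mathbb R^n$ be a state space containing the origin, and consider
$$\dot x\in\mathcal F(x),\qquad x\in\mathcal X, \tag{1}$$
where each $\mathcal F(x)\subset\mathbb R^n$ is nonempty. No regularity of $\mathcal F$ is assumed. A *solution* is a locally absolutely continuous curve $x:[0,T)\to\mathcal X$, with $0<T\le\infty$, that satisfies (1) almost everywhere.

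Taking $\mathcal F=\{F\}$ gives the Carathéodory solutions of $\dot x=F(x)$. Taking the Filippov regularization of $F$ gives its Filippov solutions. As in [1, Definition II.2], decrease conditions are imposed on every $v\in\mathcal F(x)$.

**Definition 2.1.** System (1) is *$\mathcal{KL}$-stable and safe from* $\mathcal X_0\subset\mathcal X$, with unsafe set $\mathcal O$, if there is $\beta\in\mathcal{KL}$ such that every solution with $x(0)\in\mathcal X_0$ satisfies
$$x(t)\notin\mathcal O,\qquad \|x(t)\|\le\beta(\|x(0)\|,t),\qquad 0\le t<T.$$

The certificate in [1] places no regularity condition on $F$ and takes for granted solutions that stay in $\mathcal X$ for all time. That is the case $T=\infty$ here.

## III. NCLBF analysis for a single unsafe set

### A. Construction of NCLBF and Proof of the Certificate

The unsafe set is the ball $\mathcal O=\{x:\|x-x_c\|<\sqrt r\}\subset\mathcal X$, where $\|x_c\|>\sqrt r>0$. Put
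$$L(x)=\|x\|^2,\qquad B(x)=\eta_2-\eta_1\|x-x_c\|^2,\qquad V=\max(L,B),$$
with
$$\eta_1r+(\|x_c\|+\sqrt r)^2\le\eta_2<\eta_1\|x_c\|^2. \tag{2}$$
This forces $\eta_1>(\|x_c\|+\sqrt r)/(\|x_c\|-\sqrt r)>0$, so the other parameter condition of [1] is automatic. It also gives $B(0)<0$ and
$$L(x)\le(\|x_c\|+\sqrt r)^2\le\eta_2-\eta_1r\le B(x),\qquad x\in\overline{\mathcal O}. \tag{3}$$
The last inequality is strict on $\mathcal O$. Hence $\mathcal X$ is the disjoint union of $\mathcal O$ and
$$\mathcal R_1=\{x\in\mathcal X\setminus\mathcal O:B>L\},\quad \mathcal R_2=\{x\in\mathcal X:B<L\},\quad \mathcal R_3=\{x\in\mathcal X:B=L\}.$$

**Theorem 3.1.** *Assume (2). Suppose that, for some $\rho\in\mathcal P$ and all $v\in\mathcal F(x)$,*
$$\begin{aligned}\nabla B(x)\cdot v&\le-\rho(\|x\|), & x&\in\mathcal R_1\cup\mathcal R_3,\\ \nabla L(x)\cdot v&\le-\rho(\|x\|), & x&\in\mathcal R_2\cup\mathcal R_3.\end{aligned} \tag{4}$$
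*Then (1) is $\mathcal{KL}$-stable and safe from $\mathcal R_2=\mathcal X\setminus(\mathcal O\cup\mathcal R_1\cup\mathcal R_3)$.*

This is [1, Theorem III.1]. On $\mathcal R_3$ that theorem bounds $\frac12(d_1+d_2)+\frac12|d_1-d_2|$, where $d_1=\nabla B\cdot v$ and $d_2=\nabla L\cdot v$, and this expression equals $\max(d_1,d_2)$.

*Proof.* Fix a solution with $x(0)\in\mathcal R_2$.

*1) Safety.* At a point $\lambda x_c$ with $\lambda>1$, the gradients
$$\nabla L=2\lambda x_c,\qquad \nabla B=-2\eta_1(\lambda-1)x_c$$
point in opposite directions. By (4), no such point lies in $\mathcal R_3$. The first inequality in (3) is an equality only at $(1+\sqrt r/\|x_c\|)x_c$, which is such a point. Hence $B>L$ on $\mathcal X\cap\overline{\mathcal O}$.

Suppose the solution first meets $\overline{\mathcal O}$ at time $\tau$. Then $\tau>0$, and by continuity $x(t)\in\mathcal R_1$ on some interval $[\tau-\varepsilon,\tau)$. There $B(x(t))$ is nonincreasing by (4), so $\|x(t)-x_c\|$ is nondecreasing. But this distance exceeds $\sqrt r$ at $\tau-\varepsilon$ and is at most $\sqrt r$ at $\tau$, a contradiction.

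*2) Decrease.* The function $y(t)=V(x(t))$ is locally absolutely continuous. For almost every $t>0$, both $\dot x(t)$ and $\dot y(t)$ exist and (1) holds. Fix such a $t$. By Step 1 and (4), there is $W\in\{L,B\}$ with
$$W(x(t))=V(x(t)),\qquad \nabla W(x(t))\cdot\dot x(t)\le-\rho(\|x(t)\|). \tag{5}$$
The function $y-W\circ x$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. Thus $\dot y\le-\rho(\|x\|)$ almost everywhere.

*3) The $\mathcal{KL}$ bound.* Since $B$ is bounded above and negative near the origin, there is $a\in(0,1]$ with $a^2V(x)\le\|x\|^2\le V(x)$ for all $x$. For $\xi>0$ define
$$\sigma(\xi)=\min\Big\{\xi,\ \min_{a\le\theta\le1}\rho(\theta\sqrt\xi)\Big\},\qquad G(\xi)=\int_1^\xi\frac{d\zeta}{\sigma(\zeta)}.$$
The function $\sigma$ is continuous and $0<\sigma(\xi)\le\xi$, so $G$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $\mathbb R$.

While $y>0$, Step 2 gives $\dot y\le-\sigma(y)$, and therefore $G(y(t))\le G(y(0))-t$. If $y$ reaches zero, it stays there. Since $y(0)=\|x(0)\|^2$, we obtain $\|x(t)\|\le\sqrt{y(t)}\le\beta(\|x(0)\|,t)$ with the $\mathcal{KL}$ function
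$$\beta(s,t)=\sqrt{G^{-1}\big(G(s^2)-t\big)}\quad(s>0),\qquad\beta(0,t)=0.\qquad\blacksquare$$

This completes the proof of the main theorem. The rest of the paper concerns its scope.

### B. Properties of NCLBF

Completing the square gives $B-L=(1+\eta_1)(\bar r-\|x-\bar x_c\|^2)$, where
$$\bar x_c=\frac{\eta_1x_c}{1+\eta_1},\qquad \bar r=\frac{(1+\eta_1)\eta_2-\eta_1\|x_c\|^2}{(1+\eta_1)^2}. \tag{6}$$
Thus $\{B\ge L\}$ is a closed ball containing $\mathcal O$, which we call the *buffer*.

**Proposition 3.1.** *Under (2), the sphere $\{B=L\}$ contains a point $p=\lambda x_c$ with $\lambda>1$. If $p\in\mathcal X$, then no $\mathcal F$ and $\rho\in\mathcal P$ satisfy (4).*

*Proof.* The function $\lambda\mapsto(B-L)(\lambda x_c)$ is positive at $1$ and tends to $-\infty$, so $p$ exists. If $p\in\mathcal X$, then $p\in\mathcal R_3$, which Step 1 excludes. $\blacksquare$

So [1, Theorem III.1] is vacuously true, for every notion of solution, whenever $\mathcal X$ contains the whole sphere. This occurs in the linear example of [1], where $p\approx(3.02,3.02)$ and $\mathcal X=[-5,5]^2$. For other state spaces (4) can hold (Section V-A), and Theorem 3.1 covers those as well.

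### C. NCLBF-based Control

Consider $\dot x=f(x)+g(x)u$, where $u\in\mathbb R^m$, $f$ and $g$ are locally Lipschitz, $f(0)=0$, and $g$ has rank $m$. Write $L_f=\nabla L^\top f$ and $L_g=\nabla L^\top g$, and define $B_f$ and $B_g$ likewise. The following is [1, Assumption III.1].

**Assumption 3.1.** On $\mathcal R_2\cup\mathcal R_3$, $L_g=0$ implies $L_f\le0$. On $\mathcal R_1\cup\mathcal R_3$, $B_g=0$ implies $B_f\le0$. Each of $L_g$ and $B_g$ is a zero-state detectable output: a solution of $\dot x=f(x)$ along which it vanishes for all $t\ge0$ tends to the origin.

Given $\gamma,c_1,\dots,c_m>0$, put $q=\sqrt{L_f^2+\gamma\|L_g\|^4}$ and
$$\kappa_1=-\frac{B_fB_g^\top}{\|B_g\|^2}-\|x\|^2\Big(\frac{c_1}{B_{g,1}},\dots,\frac{c_m}{B_{g,m}}\Big)^{\!\top},\qquad \kappa_2=-\frac{(L_f+q)L_g^\top}{\|L_g\|^2}.$$
We read a fraction with zero denominator as zero. This agrees with [1] wherever its formulas are defined. The controller of [1] applies $\kappa_1$ on $\mathcal R_1$ and Sontag's law $\kappa_2$ on $\mathcal R_2$. On $\mathcal R_3$ it applies one of the two, chosen according to an earlier state.

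It is asserted in [1, Theorem III.2] that this controller safely stabilizes every state in $\mathcal R_2$. Section V-B disproves that assertion. The following weaker statement holds.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let both inequalities in (2) be strict. Consider solutions of $\dot x=f(x)+g(x)u$ in $\mathcal X$ with $x(0)\in\mathcal R_2$, on their intervals of existence.*

1. *If $u=\kappa_1$ on $\mathcal R_1$, the solution avoids $\overline{\mathcal O}$, whatever the input is elsewhere. Sliding along $\mathcal R_3$ is allowed.*
2. *If also $u=\kappa_2$ on $\mathcal R_2$ and $u\in\{\kappa_1,\kappa_2\}$ on $\mathcal R_3$, then $\|x(t)\|\le\|x(0)\|$.*
3. *If, in addition, $\mathcal X$ is closed and the inequalities in Assumption 3.1 are strict for $x\ne0$, these solutions satisfy a common $\mathcal{KL}$ bound.*

*Proof.* Let $c=\min_jc_j$. By substitution, $\nabla L\cdot(f+g\kappa_2)=-q$ on $\mathcal R_2\cup\mathcal R_3$. On $\mathcal R_1\cup\mathcal R_3$, the quantity $\nabla B\cdot(f+g\kappa_1)$ is at most $-c\|x\|^2$ if $B_g\neq0$, and equals $B_f\le0$ otherwise.

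Strictness in (2) gives $B>L$ on $\overline{\mathcal O}$ by (3). The second paragraph of Step 1 then proves item 1. Step 2 uses only (5), which here holds with $\rho\equiv0$. Hence $\|x(t)\|^2\le y(t)\le y(0)=\|x(0)\|^2$, proving item 2.

For item 3, the set $\{x\in\mathcal R_1\cup\mathcal R_3:B_g=0\}$ is compact, so $B_f\le-\varepsilon$ on it for some $\varepsilon>0$. Set
$$\rho(s)=\min\Big\{\varepsilon,\ cs^2,\ \inf_{z\in\mathcal R_2\cup\mathcal R_3}\big(q(z)+\big|\|z\|-s\big|\big)\Big\}.$$
The infimum is $1$-Lipschitz in $s$. It is attained because $\mathcal R_2\cup\mathcal R_3$ is closed and the expression is continuous and coercive in $z$. It is positive for $s>0$ because $q$ vanishes on that set only at $0$. Thus $\rho\in\mathcal P$, and taking $z=x$ gives $\rho(\|x\|)\le q(x)$ on $\mathcal R_2\cup\mathcal R_3$. So (5) holds with this $\rho$, and Steps 2 and 3 apply. $\blacksquare$

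Item 3 does not give stabilization. Where both feedback laws push toward $\mathcal R_3$, a solution of this kind may have no continuation. A sliding continuation mixes the two laws and need not satisfy (5).

## IV. Extension to multiple unsafe sets

Let $\mathcal O_1,\dots,\mathcal O_N$ be balls as in Section III, with union $\mathcal O$. Each has data $x_{i,c},r_i,\eta_{i,1},\eta_{i,2}$ satisfying (2) and a barrier $B_i$. Put $V=\max(L,B_1,\dots,B_N)$ and
$$\begin{aligned}\mathcal R_{i,1}&=\{x\in\mathcal X\setminus\mathcal O:B_i>L,\ B_i>B_j\text{ for all }j\ne i\},\\ \mathcal R_2&=\{x\in\mathcal X:B_j<L\text{ for all }j\},\\ \mathcal R_{i,3}&=\{x\in\mathcal X:B_i=L\},\\ \hat{\mathcal R}_{i,3}&=\{x\in\mathcal R_{i,3}:\|x\|^2<\phi_i\},\end{aligned}$$
where $\phi_i=(\eta_{i,1}\|x_{i,c}\|^2-\eta_{i,2})/(1+\eta_{i,1})$. The *cap* $\hat{\mathcal R}_{i,3}$ is the part of $\mathcal R_{i,3}$ facing the origin.

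**Theorem 4.1.** *Let the buffers $\{B_i\ge L\}$ be pairwise disjoint, and let $\rho\in\mathcal P$. Of the two inequalities*
$$\nabla B_i(x)\cdot v\le-\rho(\|x\|),\qquad\nabla L(x)\cdot v\le-\rho(\|x\|),$$
*suppose that, for every $i$, each $v\in\mathcal F(x)$ satisfies*

1. *the first on $\mathcal R_{i,1}$, the second on $\mathcal R_2$, and both on $\mathcal R_{i,3}\setminus\hat{\mathcal R}_{i,3}$;*
2. *at least one on $\hat{\mathcal R}_{i,3}$.*

*Then (1) is $\mathcal{KL}$-stable and safe from $\mathcal R_2$.*

*Proof.* By disjointness, $\mathcal R_{i,1}=\{x\in\mathcal X\setminus\mathcal O_i:B_i>L\}$, we have $V=L=B_i$ on $\mathcal R_{i,3}$, and the sets $\mathcal R_{i,1},\mathcal R_2,\mathcal R_{i,3}$ partition $\mathcal X\setminus\mathcal O$. A point $\lambda x_{i,c}$ with $\lambda>1$ is not in the $i$th cap, since $\phi_i<\|x_{i,c}\|^2$. Step 1 therefore applies to each $\mathcal O_i$. Conditions 1 and 2 give (5) with some $W\in\{L,B_1,\dots,B_N\}$, so Step 2 applies. Step 3 applies because $\max_iB_i$ is bounded above and negative near $0$. $\blacksquare$

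Condition 1 is the decrease condition of [1, Theorem IV.1]. If some $\mathcal R_{i,3}$ is a whole sphere, as these sets are described in [1], then condition 1 fails at the point given by Proposition 3.1. That theorem then holds as printed, vacuously. For a general state space, Theorem 4.1 differs from the printed statement in two ways.

*1) Disjoint buffers.* Disjointness is intended in [1], where it is inferred from $\|x_{i,c}-x_{j,c}\|>\sqrt{\bar r_i}+\sqrt{\bar r_j}$. By (6), the centres in that condition should be $\bar x_{i,c}$ and $\bar x_{j,c}$. We assume disjointness directly.

*2) The caps.* No inequality on the caps is listed in [1, Theorem IV.1]. Section V-C shows that condition 2 cannot simply be dropped. It does follow from condition 1, by passing to a subsequence, if each pair $(x,v)$ on the cap is a limit of pairs $(x_k,v_k)$ with $x_k\in\mathcal R_{i,1}\cup\mathcal R_2$ and $v_k\in\mathcal F(x_k)$. This covers a continuous field when $\mathcal X$ lies in the closure of its interior. It also covers Carathéodory solutions of a piecewise continuous field whose values on the caps are one-sided limits.

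## V. Illustrative examples

### A. Linear System Satisfying the Certificate

Assume (2). Let $\mathcal X\setminus\mathcal O$ be compact and disjoint from the segment
$$\Sigma=\{\lambda x_c:\lambda>1\}\cap\{B\ge L\}.$$
Put $\chi=\max(B,0)/V$, with $\chi(0)=0$. This continuous function vanishes near $0$, equals $1$ on the buffer, and lies in $[0,1)$ elsewhere. For $\dot x=-x+u$, apply
$$u=\chi(x)\,\|x\|\,\frac{x-x_c}{\|x-x_c\|}$$
outside $\mathcal O$, and any input inside. Let $F$ be the closed-loop field and $\vartheta$ the angle between $x$ and $x-x_c$. Outside $\mathcal O\cup\{0\}$,
$$\nabla L\cdot F=-2\|x\|^2(1-\chi\cos\vartheta),$$
and on $\mathcal R_1\cup\mathcal R_3$,
$$\nabla B\cdot F=-2\eta_1\|x\|\,\|x-x_c\|\,(1-\cos\vartheta).$$
If $\cos\vartheta=1$, then $x=\lambda x_c$ with $\lambda>1$ or $\lambda<0$, and $\chi=0$ in the latter case. Hence $\chi\cos\vartheta<1$ off $\Sigma$. By compactness, (4) holds with $\rho(s)=\varepsilon s^2$ for some $\varepsilon>0$.

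### B. Nonlinear System with No Safe Stabilizing Input

On $\mathcal X=[-5,5]^2$, consider
$$\dot x_1=-x_1+u,\qquad \dot x_2=-x_2+x_1x_2(4x_2^2-1).$$
Take $x_c=(2,0)$, $r=1$, $\eta_1=4$ and $\eta_2=14$. Condition (2) holds strictly, since $13<14<16$.

We check Assumption 3.1, with $L_g=2x_1$ and $B_g=-8(x_1-2)$.

- If $L_g=0$, then $L_f=-2x_2^2$, which is negative for $x\neq0$.
- If $B_g=0$ and $x\notin\mathcal O$, then $|x_2|\ge1$ and $B_f=-8x_2^2(8x_2^2-3)<0$.
- If $L_g\equiv0$ along a solution, then $x_1\equiv0$ and $\dot x_2=-x_2$, so $x(t)\to0$.
- No unforced solution has $B_g\equiv0$. No input keeps $B_g\equiv0$ in $\mathcal X\setminus\mathcal O$ for all time either, since $|x_2|$ would grow at rate at least $5$.

Thus all hypotheses of [1, Theorem III.2] hold, as do those of [1, Theorem IV.2] with $N=1$.

Now let $4<x_1(0)<5$ and $|x_2(0)|<\frac12$. Then $B(x(0))<0$, so $x(0)\in\mathcal R_2$. Suppose some input makes $x(t)\to0$, and let $\tau$ be the first time at which $x_1=2$. On $[0,\tau]$ we have $x_1\ge2$, so
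$$\frac{d}{dt}x_2^2=2x_2^2\big(-1+x_1(4x_2^2-1)\big)\le0$$
whenever $|x_2|\le\frac12$. Hence $|x_2(\tau)|<\frac12$, which places $x(\tau)$ in $\mathcal O$.

No input achieves both convergence and safety from this open set of initial states. Both controller theorems are therefore false. The argument uses only the equation for $x_2$, which contains no input, so it applies equally to Filippov, sampled and hybrid implementations of any controller.

### C. A Solution Stopping on the Cap

Keep the ball and constants of Section V-B, so that $\phi_1=2/5$. Take $\mathcal X=\mathcal O\cup\{\|x\|^2<2/5\}$. Then $\mathcal R_3$ equals the cap, and it contains $z=(1/5,1/\sqrt5)$. For $Ax=(-x_1+x_2,\,-x_1-x_2)$,
$$\nabla L\cdot Ax=-2\|x\|^2,\qquad\nabla B\cdot Ax=8\|x\|^2+16(x_2-x_1).$$
The second expression exceeds $1$ on a small disc $U$ around $z$. Define $F=Ax$ on $\mathcal R_2$, $F=-Ax$ on $\mathcal R_1\cap U$, $F=0$ on the cap, and $F=x-x_c$ elsewhere.

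Condition 1 of Theorem 4.1 holds with $\rho(s)=\min(2s^2,1)$. Since $\nabla(B-L)(z)\cdot Az>0$, the curve $e^{tA}z$ lies in $\mathcal R_2$ for small $t<0$. A solution from $\mathcal R_2$ can therefore reach $z$ and remain there. It is also a Filippov solution, because $0$ is the midpoint of $Az$ and $-Az$. Thus the cap cannot be ignored in general, contrary to [1, Proposition III.1].

## VI. Conclusions

The single-ball NCLBF certificate follows from a first-contact argument, the vanishing of a derivative at a minimum, and one scalar integration. The same proof covers several balls with disjoint buffers, given a condition on the caps. The certificate applies only to state spaces that omit a point behind each ball. The associated single-ball controller keeps the state safe, but Assumption 3.1 does not guarantee that any controller achieves safe convergence.
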